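# THE RADIUS OF NEAR-ISOMETRY OF OVERPARAMETERIZED SHALLOW NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many convergence proofs for overparameterized networks confine the iterates to a ball around the initialization on which the Jacobian is nondegenerate. The ball is obtained from a smoothness bound, and we ask how large it really is. Consider a two-layer network with $m$ Gaussian inputs in dimension $d_0$, where $m$ is at most $d_0^2$ divided by a logarithmic factor, and a smooth nonlinear activation whose slope is bounded away from zero. We prove that with only $\tilde\Omega(m)$ parameters, the Jacobian has full rank on a ball whose radius is, up to logarithmic factors, the norm of the initialization itself. We determine its least singular value on this ball up to a constant. For all polynomial sample sizes, we then show that the smallest width at which such ball arguments can work for the quadratic loss is $\tilde\Theta(\min\{m,m^2/d_0^2\})$. SGD converges linearly at this width for every batch size. In the first range of $m$, a steeper strongly convex loss needs only $\tilde O(m)$ parameters, which is optimal.

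## 1 INTRODUCTION

A standard proof of global convergence has three steps. The Jacobian of the network has least singular value $\mu>0$ at initialization. Since it is $\beta$-Lipschitz, it remains a near-isometry on the ball of radius $\mu/(2\beta)$. Finally, the iterates do not leave this ball. Along these lines, Song et al. (2021) obtain the scaling $\tilde\Omega(m^{3/2})$ for the number of parameters under gradient descent (GD). Anonymous obtains $\tilde\Omega(m^2/\sqrt b)$ for stochastic gradient descent (SGD) with batch size $b$.

The first step is known to need only $\tilde\Omega(m)$ parameters (Montanari & Zhong, 2022). The second step, which is Lemma 1 of Anonymous, is a worst-case perturbation bound. In our normalization it allows the weights to move by a fraction of at most about $m^{-1/2}$ of their norm. *How far from the initialization does the Jacobian actually degenerate?* The answer determines the best width that this type of proof can ever certify.

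**Our contributions:**

- For $d_0\ll m\ll d_0^2$ and nearly linear overparameterization, we show that the weights can move by an inverse polylogarithmic fraction of their norm, in any direction, without making the Jacobian singular. Every stationary point in this ball is a global minimum.
- We show that the least singular value drops by a polynomial factor early in this ball and then stays at the order $d_0/\sqrt m$. For residuals spread over many examples there is no drop.
- We find, up to logarithms, the smallest width that a ball argument can reach for the quadratic loss, and we attain it with every batch size. With a steeper loss we attain the optimal number of parameters.

| Reference | Algorithm | Loss | Scaling of $d_0d_1$ |
|---|---|---|---|
| Oymak & Soltanolkotabi (2020) | GD or SGD on layer 1 | quadratic | $m^2$ |
| Song et al. (2021) | GD | quadratic | $m^{3/2}$ |
| Anonymous | SGD | quadratic | $m^2/\sqrt b$ |
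| This paper | SGD, any $b$ | quadratic | $\min\{md_0,\ m^2/d_0\}$ |
| This paper, $m\ll d_0^2$ | SGD, any $b$ | truncated cosh | $m$ |

Table 1: Sufficient overparameterization for shallow networks of width $d_1$ with smooth activations, up to logarithms. The papers use different normalizations and assumptions; see Remark 2.

**Related work.** Convergence criteria based on the conditioning of the Jacobian in a ball are given by Oymak & Soltanolkotabi (2019), Liu et al. (2022) and Liu et al. (2023). Soltanolkotabi et al. (2019) and Montanari & Zhong (2022) bound the Jacobian of a shallow network of nearly minimal size at weights chosen independently of the data. Our bound holds simultaneously for all weights in a large ball, including weights that depend on the data.

Montanari & Zhong (2022) and Bombari et al. (2022) obtain convergence at nearly minimal size by amplifying the output of the network. Daniely (2020) memorizes all but a small fraction of random labels at nearly minimal size. For ReLU networks, widths have been reduced by Nguyen (2021), Polaczyk & Cyranka (2022) and Razborov (2022). The last of these also uses Gaussian data and different learning rates for the two layers. Activations with slope bounded below appear in Nguyen & Mondelli (2020).

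**Lazy training.** Amplifying the output makes a network behave like its linearization (Chizat et al., 2019). We do not amplify it, and our ball is too large for the Jacobian to be treated as constant. We make no claim about generalization.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm and $\|\cdot\|_*$ the nuclear norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The adjoint of the Jacobian is $\nabla\Phi^*$, and $\sigma_{\min}(M)=\min_{\|u\|=1}\|Mu\|$. Positive constants $c,C$ may change from line to line. They depend only on the activation and on the exponent $t$ in Assumption 3. Tildes hide logarithmic factors.

## 2 A GENERAL CONVERGENCE RESULT FOR SGD IN A BALL

Let $\Phi$ map the parameters to $\mathbb R^m$, let $f\ge0$ be a loss, and consider

$$h(\mathbf w)=\frac1m\sum_{j=1}^m h_j(\mathbf w),\qquad h_j(\mathbf w)=f(\Phi_j(\mathbf w)-y_j).$$

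With independent uniform minibatches $\mathcal I^i\subset[m]$ of size $b$, SGD is the recursion

$$\mathbf w^{i+1}=\mathbf w^i-\frac\lambda b\sum_{j\in\mathcal I^i}\nabla h_j(\mathbf w^i).$$

**Definition 1 (Profile and reach).** The *profile* and the *reach* of $\Phi$ at $\mathbf w^0$ are

$$\mu(\rho)=\min_{\|\mathbf w-\mathbf w^0\|\le\rho}\sigma_{\min}(\nabla\Phi^*(\mathbf w)),\qquad \mathcal R=\sup_{\rho>0}\rho\,\mu(\rho).$$

**Assumption 1.** On ${\rm ball}(\mathbf w^0,\rho)$: (i) $\nabla h$ is $L$-Lipschitz; (ii) $\|\nabla h_j\|\le K\sqrt h$ for all $j$; (iii) $\|\nabla h\|\ge\omega(h)$, where $\omega$ is continuous and nondecreasing, and $\omega(z)\ge\gamma\sqrt z$ for some $\gamma>0$.

**Theorem 1.** *Let Assumption 1 hold and let $\zeta>1$. Suppose that*

$$\int_0^{h(\mathbf w^0)}\frac{dz}{\omega(z)}\le\frac\rho{10},\qquad \lambda\le\min\Big\{\frac{\gamma^2}{LK^2},\frac{\gamma^4}{16\zeta K^6}\Big\}.\tag{1}$$

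*For every batch size, there is an event $\mathcal E$ of probability at least $1-1/\zeta$ on which SGD stays in the ball and converges to a zero of $h$. Moreover,*

$$\mathbb E[h(\mathbf w^i)1_{\mathcal E}]\le(1-\lambda\gamma^2/2)^i\,h(\mathbf w^0).$$

This is a variant of known arguments (Bolte et al., 2017; Oymak & Soltanolkotabi, 2019), proved in Appendix A. It bounds the length of the drift and treats the noise as a martingale, so the radius depends on neither $b$ nor $\zeta$.

**Remark 1.** For $f(r)=r^2/2$ we may take $\omega(z)=\mu(\rho)\sqrt{2z/m}$. The first condition in (1) becomes $\|\Phi(\mathbf w^0)-y\|\le\rho\mu(\rho)/10$. We call a convergence proof a *ball argument* if its hypotheses imply $\|\Phi(\mathbf w^0)-y\|=O(\mathcal R)$. Theorem 1 of Anonymous is an example, because $\mathcal R\ge\mu^2/(4\beta)$.

## 3 THE JACOBIAN OF A SHALLOW NETWORK FAR FROM INITIALIZATION

**Setup.** The data matrix $X\in\mathbb R^{d_0\times m}$ has columns $x_j$. The parameters are $\Theta=(W,v)$, where $W\in\mathbb R^{d_1\times d_0}$ has rows $w_a$, and

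$$\Phi_j(\Theta)=\frac1{\sqrt{d_1}}\sum_{a=1}^{d_1}v_a\,\phi(\langle w_a,x_j\rangle).$$

**Assumption 2.** The activation $\phi$ is smooth and not linear, $\phi(0)=0$, each derivative of positive order is bounded, and $\inf\dot\phi>0$.

Examples are $z+\tanh z$ and the leaky softplus $\alpha z+\log\frac{1+e^z}2$ with $\alpha>0$.

**Assumption 3.** The $x_j$ are independent $\mathcal N(0,I_{d_0})$ vectors, and $C_0d_0\le m\le d_0^t$. Here $t$ is fixed and $C_0=C_0(\phi,t)$ is sufficiently large. We write $\ell=\log(m/d_0)$.

**Initialization.** The entries of $W^0$ are $\mathcal N(0,1/d_0)$ and those of $v^0$ are $\mathcal N(0,1)$, independent of each other and of $X$. Each layer has norm about $\sqrt{d_1}$.

**Remark 2.** With $V=v/\sqrt{d_1}$, this is LeCun initialization on standardized inputs. Anonymous instead takes $\|x_j\|\le1$ and trains $V$. Training $v$ amounts to dividing the learning rate of $V$ by $d_1$. We balance the layers because in the coordinates $(W,V)$ a ball of radius about one contains $V=0$, where the rank of the Jacobian is at most $d_1$.

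Our main result is the following.

**Theorem 2 (Large ball).** *Let Assumptions 2 and 3 hold, with $m\le d_0^2/\ell^6$ and $d_0d_1\ge2m\ell^2$. With probability at least $1-Ce^{-c\min(d_0,d_1)}$, every $\Theta$ with $\|\Theta-\Theta^0\|\le c\sqrt{d_1}/\ell^5$ and every $u\in\mathbb R^m$ satisfy*

$$\|\nabla\Phi^*(\Theta)u\|\ge c\sqrt{\frac{d_0}m}\,\Big(\|u\|_1+\sqrt{d_0}\,\|u\|\Big).\tag{2}$$

*In particular, $\mu(c\sqrt{d_1}/\ell^5)\ge c\,d_0/\sqrt m$.*

The next proposition shows that the radius is optimal up to logarithms and that the singular value is optimal up to a constant.

**Proposition 1 (Upper bounds).** *Let Assumptions 2 and 3 hold. For any width, with probability at least $0.99$,*

$$\mu(0)\le C\sqrt{d_0},\qquad \mu\big(C\sqrt{d_1/d_0}\big)\le C\Big(1+\frac{d_0}{\sqrt m}\Big),\qquad \mu\big(C\sqrt{d_1}\big)=0.$$

For wide networks, the first drop indeed occurs at a radius of order $\sqrt{d_1/d_0}$.

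**Proposition 2 (Small ball).** *Let Assumptions 2 and 3 hold, with $d_1\ge Cm$. With probability at least $0.99$, $\mu(c\sqrt{d_1/d_0})\ge c\sqrt{d_0}$.*

The proofs are in Appendices B to D. We sketch the proof of Theorem 2. Following the idea of compressible and incompressible vectors (Rudelson & Vershynin, 2008), we split $u$ into a few large entries and a remainder. If the remainder is very small, the lower bound on the slope suffices. Otherwise the remainder is flat, and we remove the large entries by projecting away their inputs.

For a flat $u$, the gradient with respect to a block of neurons is a matrix with many large singular values at initialization. Moving the weights can change this matrix greatly. We show that the change consists of a matrix of small rank, a matrix whose rows are multiples of the weight vectors, and a matrix of small norm. These cannot cancel all the large singular values. The key estimate comes from a nonlinear change of variables in Gaussian space.

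**Remark 3.** The condition $\inf\dot\phi>0$ cannot be dropped from Theorem 2. Suppose that $\dot\phi(z_0)=0$, as for GeLU. Setting every preactivation of $x_1$ to $z_0$ moves $W$ by $O(\sqrt{d_1/d_0})$ and leaves $\|\nabla\Phi_1\|=|\phi(z_0)|=O(1)$. Proposition 2 does not use the condition.

To exploit the term $\|u\|_1$ in (2), define the *truncated cosh loss* by $f(0)=f'(0)=0$ and $f''(r)=\min\{\cosh r,m\}$. It is strongly convex, has a Lipschitz derivative, and equals $r^2/2+O(r^4)$ near zero.

**Theorem 3 (Shallow network with SGD).** *Let Assumptions 2 and 3 hold, and suppose that either*

1. *$f(r)=r^2/2$ and $d_1\ge C\min\{m,\ \ell^{10}m^2/d_0^2\}$, or*
2. *$f$ is the truncated cosh loss, $m\le d_0^2/\ell^6$ and $d_0d_1\ge C\ell^{12}m$.*

*With probability at least $0.95$ over $(X,\Theta^0)$, for all labels $y\in[-1,1]^m$, Assumption 1 and the first condition in (1) hold with $L,K,1/\gamma$ polynomial in $m,d_0,d_1$. Thus SGD on both layers, with any batch size and a learning rate as in (1), converges linearly to zero loss with probability at least $1-1/\zeta$.*

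The proof is in Appendix E.

### 3.1 THE OVERPARAMETERIZATION DEGREE THAT BALL ARGUMENTS CAN REACH

Since $\mu$ is nonincreasing, Proposition 1 gives $\mathcal R\le C\sqrt{d_1}(1+d_0/\sqrt m)$. For independent random signs as labels, $\|\Phi(\Theta^0)-y\|^2\ge m/3$ with high probability. A ball argument therefore requires $d_1=\Omega(\min\{m,m^2/d_0^2\})$. Theorem 3 attains this width up to logarithms, so the threshold is

$$d_0d_1=\tilde\Theta\big(\min\{md_0,\ m^2/d_0\}\big).$$

The scaling $m^{3/2}$ is the geometric mean of these two terms. In our model it equals the threshold when $m\approx d_0^2$ and exceeds it on both sides.

This lower bound concerns the method of proof, and SGD may succeed at smaller widths. In contrast, the second case of Theorem 3 is optimal up to logarithms among all algorithms. By Sard's theorem, a smooth model with fewer than $m$ parameters fits only a null set of labels.

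## 4 CONCLUSIONS AND FUTURE WORK

For leaky activations, Gaussian data and $m\ll d_0^2$, the nearest singular Jacobian is almost as far from the initialization as the origin is, even at nearly minimal size. The conditioning deteriorates much earlier, but only in directions that are far from evenly spread over the examples.

We have not proved Theorem 2 for $m\gg d_0^2$, and the logarithmic exponents are not optimized. Our results also do not decide whether the quadratic loss can be trained with $\tilde O(m)$ parameters. By (2), what remains is to control how the residual concentrates on a few examples during training.

## REFERENCES

Anonymous. Linear convergence of SGD on overparametrized shallow neural networks. Manuscript under double-blind review.

J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Programming*, 2017.

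S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.*, 2021.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 2022.

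Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

B. Polaczyk and J. Cyranka. Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052, 2022.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

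A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

M. Soltanolkotabi, A. Javanmard, and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.

C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, and V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A PROOF OF THEOREM 1

Write $h^i=h(\mathbf w^i)$, $\nabla^i=\nabla h(\mathbf w^i)$ and $\Psi(z)=\int_0^z1/\omega$. Write the minibatch gradient as $\nabla^i+\xi^i$. Given the past, $\xi^i$ has mean zero and second moment at most $K^2h^i$. A zero of $h$ is a fixed point, so we assume $h^0>0$ and omit all terms with $h^i=0$. Then $\gamma\le K$.

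Let $I$ be the first exit time from ${\rm ball}(\mathbf w^0,\rho/2)$. We have $\rho/10\ge h^0/\omega(h^0)\ge\sqrt{h^0}/K$, and $\sqrt h$ is $K/2$-Lipschitz on the ball. For $i<I$, therefore, $\sqrt{h^i}\le K\rho/2$. The next step has length at most $\lambda K^2\rho/2\le\rho/2$, so it stays where Assumption 1 applies. Smoothness and (1) give

$$h^{i+1}\le h^i-\tfrac\lambda2\|\nabla^i\|^2-\lambda\langle\nabla^i,\xi^i\rangle.\tag{A.1}$$

Hence $\mathbb E[h^i1_{i\le I}]\le(1-\lambda\gamma^2/2)^ih^0$ and $\mathbb E\sum_{i<I}h^i\le2h^0/(\lambda\gamma^2)$.

Consider the martingales

$$M_n=\lambda\sum_{i<n\wedge I}\frac{\langle\nabla^i,\xi^i\rangle}{\omega(h^i)},\qquad N_n=\lambda\sum_{i<n\wedge I}\xi^i.$$

Since $\|\nabla^i\|/\omega(h^i)\le K/\gamma$, both have second moment at most $2\lambda K^4h^0/\gamma^4\le\rho^2/(800\zeta)$. By Doob's inequality, both stay within $\rho/20$ of zero on an event $\mathcal E$ of probability at least $1-1/\zeta$.

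Concavity gives $\Psi(h^{i+1})\le\Psi(h^i)+(h^{i+1}-h^i)/\omega(h^i)$. Summing and using (A.1),

$$\tfrac\lambda2\sum_{i<n\wedge I}\|\nabla^i\|\le\Psi(h^0)+|M_n|.$$

On $\mathcal E$ the displacement up to time $I$ is thus at most $2(\rho/10+\rho/20)+\rho/20<\rho/2$, so $I=\infty$. The drift is summable, $N_n$ converges and $\sum h^i<\infty$ almost surely on $\mathcal E$. The iterates therefore converge to a zero of $h$. □

## B PROOF OF THEOREM 2

From now on $d=d_0$ and $g=\dot\phi$. We use three standard facts (see Vershynin, 2012).

- **(F1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $\theta$ with probability at most $2e^{-\theta^2/2}$.
- **(F2)** Except with probability $2e^{-\theta^2/2}$, the $p'$ singular values of a standard Gaussian $p\times p'$ matrix with $p\ge p'$ lie within $\sqrt{p'}+\theta$ of $\sqrt p$.
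- **(F3)** A subset of a ball of radius $R$ in an $N$-dimensional normed space contains a $\delta$-net of size at most $(1+2R/\delta)^N$.

Set

$$n=\Big\lceil\frac{m\ell^2}{100d}\Big\rceil,\qquad k=100n,\qquad s=\Big\lfloor\frac d{\ell^3}\Big\rfloor,\qquad q=\lceil2s\ell\rceil.$$

By the choice of $C_0$, we may assume that $\ell$ exceeds any given constant. Then

$$\ell^3\le k\le2d/\ell^4,\quad k\le d_1,\quad\log k\le2\ell,\quad kd\ge m\ell^2,\quad sk\ge d,\quad q\le3d/\ell^2.$$

There are at most $e^{2i\ell}$ subsets of $[m]$ of any given size $i\ge s$.

Call $u$ *flat* if $\|u\|_\infty^2\le\|u\|^2/s$. For a flat unit vector, $(u_j^2)_j$ is a convex combination of the vectors $1_S/s$ with $|S|=s$.

Let $\alpha_i(M)=\sigma_{in+1}(M)$. This is the distance in operator norm from $M$ to the matrices of rank at most $in$. We will repeatedly use

$$\alpha_{i+j}(M+M')\le\alpha_i(M)+\alpha_j(M'),\qquad \alpha_{i+j}(MM')\le\alpha_i(M)\alpha_j(M'),$$

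$$\alpha_1(M)\le\min\{10\|M\|/\sqrt k,\ 100\|M\|_*/k\}.$$

Until Section B.4 we consider one block of $k$ neurons. Its initial matrix $W^0\in\mathbb R^{k\times d}$ is fixed and has all singular values in $[0.9,1.1]$. An event is *likely* if its probability over $X$ is at least $1-Ce^{-cd}$. Define

$$A(W,u)=g(WX)\,{\rm diag}(u)\,X^\top\in\mathbb R^{k\times d}.$$

The part of $\nabla\Phi^*(\Theta)u$ belonging to the hidden weights of the block is $d_1^{-1/2}{\rm diag}(v)A(W,u)$.

For $H\subset[m]$, let $Q_H$ project onto the orthogonal complement of $\{x_j:j\in H\}$. Let $Q_H'$ project onto the orthogonal complement of these vectors and the rows of $W^0$.

### B.1 ESTIMATES AT INITIALIZATION

**Lemma 1.** *It is likely that the following hold.*

*(a) $\|X\|_{\rm op}\le3\sqrt m$, $\|X_S\|_{\rm op}\le C\sqrt{d+|S|\ell}$ for all $S$, and $\sigma_{\min}(X_H)\ge\sqrt d/2$ for $1\le|H|\le q$.*

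*(b) $\|X{\rm diag}(u)\|_{\rm op}\le C\ell^{3/2}$ whenever $\|u\|\le1$ and $\|u\|_\infty^2\le1/s$.*

*(c) $\|W^0(I-Q_H)\|\le C\sqrt k/\ell$ for $|H|\le q$.*

*Proof.* For (a), apply (F2) to $X$, and to every set of $i\ge s$ columns with $\theta=3\sqrt{i\ell}+\sqrt d/10$. Smaller sets follow by inclusion.

In (b), $(u_j^2)$ is dominated by a convex combination of the vectors $1_S/s$. The squared norm is thus at most $C(d+s\ell)/s\le C\ell^3$.

For (c), (F1) and a union bound give $\|W^0X_H\|\le3\sqrt{qk}$ for all $|H|\le q$. Now use $I-Q_H=X_HX_H^+$ and (a). □

**Lemma 2.** *It is likely that $\alpha_{39}(A(W^0,u)Q'_H)\ge c\sqrt d$ for all $|H|\le q$ and all flat unit vectors $u$ vanishing on $H$.*

*Proof.* For $x\sim\mathcal N(0,I_d)$, the vector $W^0x$ has the law of $Z/\sqrt2+Z'$. Here $Z$ is standard Gaussian, and $Z'$ is an independent centered Gaussian vector with coordinate variances at most one. Conditioning on $Z'$ makes the coordinates independent. Since $g$ is continuous and nonconstant, it follows that ${\rm Cov}(g(W^0x))\succeq cI$.

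Fix a set $S$ of size $s$ and an orthogonal projection $\Pi$ of rank $k/2$. The function $\|\Pi g(W^0X_S)\|$ is $C$-Lipschitz in $X_S$ and has second moment at least $csk$. By (F1), it is at least $c\sqrt{sk}$ except with probability $2e^{-csk}$.

Take a union bound over the at most $e^{2s\ell}$ sets $S$ and over a net of $e^{Ck^2}$ projections, of small constant mesh in operator norm. This is possible because $k\le4s/\ell$ and $k\ge\ell^3$. Since $\|g(W^0X_S)\|\le C\sqrt{sk}$, the estimate extends to all $\Pi$.

By convex combination, $M=g(W^0X){\rm diag}(u)$ satisfies $\|\Pi M\|^2\ge ck$ for all flat unit $u$ and all $\Pi$. Therefore

$$\sigma_{k/2}(M)\ge c.\tag{A.2}$$

This event depends only on $W^0X$.

Now fix $H$ and $u$, and condition on $W^0X$ and $X_H$. Under (A.2) there is a matrix $R$ with $\|R\|_{\rm op}\le C$ such that $RM$ has $k/2=50n$ orthonormal rows. The columns of $RM$ indexed by $H$ vanish. The vectors $Q'_Hx_j$, $j\notin H$, remain independent and standard Gaussian in a space of dimension $d'\ge0.9d$. Hence $Y=RA(W^0,u)Q'_H$ is a standard Gaussian $50n\times d'$ matrix in a basis of that space.

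The Frobenius distance from $Y$ to the matrices of rank at most $40n$ is $1$-Lipschitz. By (F2), its median is at least $\sqrt{10nd}/2$. By (F1), it is at least $\sqrt{nd}$ except with probability $2e^{-ckd}$. In that case $\alpha_{40}(Y)\ge\sqrt{d/10}$, and so $\alpha_{40}(A(W^0,u)Q'_H)\ge c\sqrt d$.

Take a union bound over $H$ and a $(d/m)$-net of the admissible $u$. There are at most $e^{Cm\ell}$ pairs, whereas $kd\ge m\ell^2$. Finally, if $\|u-\tilde u\|\le d/m$, Lemma 1(a) gives $\alpha_1(A(W^0,u-\tilde u))\le Cd/\sqrt m$. This is negligible compared with $\sqrt d$. □

### B.2 A GAUSSIAN INEQUALITY

The next lemma follows from the change of variables formula for Gaussian measure, arranged as in Ramer (1974).

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R^k$ be $C^1$, let $T\in\mathbb R^{k\times d}$, and put $N(x)=\nabla F(x)T^\top$. If $|\theta|\,\|N(x)\|_{\rm op}\le1/2$ for all $x$, then for $x\sim\mathcal N(0,I_d)$,*

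$$\mathbb E\exp\Big(\theta\big[\langle F(x),Tx\rangle-{\rm tr}\,N(x)\big]-\theta^2\big[\|T^\top F(x)\|^2+\|N(x)\|^2\big]\Big)\le1.$$

*Proof.* The map $U(x)=x-\theta T^\top F(x)$ is injective. Indeed, $U(x)=U(x')$ implies $x-x'=T^\top a$ with $a=\theta(F(x)-F(x'))$. Integrating along the segment from $x'$ to $x$ gives $\|a\|\le\|a\|/2$, so $a=0$.

The series for the logarithm, with $|{\rm tr}\,N^i|\le\|N\|^2\|N\|_{\rm op}^{i-2}$ for $i\ge2$, gives

$$\det\nabla U=\det(I_k-\theta N)\ge\exp(-\theta\,{\rm tr}\,N-\theta^2\|N\|^2).$$

If $\varphi$ is the Gaussian density, injectivity gives $\int\varphi(U(x))\det\nabla U(x)\,dx\le1$. Expanding $\|U(x)\|^2$ proves the claim. □

### B.3 MOVING THE WEIGHTS

**Lemma 4.** *The following is likely. For every flat unit $u$ and every $W=W^0+\Delta$ with $\|\Delta\|\le\sqrt k/\ell^5$, there are diagonal matrices $D,D^0$ such that*

$$B=A(W,u)-DW,\qquad B^0=A(W^0,u)-D^0W^0$$

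*satisfy $\alpha_3(B-B^0)\le C\sqrt d/\ell$ and $\alpha_2(B^0)\le C\sqrt d\,\ell^{5/2}$.*

*Proof.* Put $\tau=\sqrt d\,\ell^2$, and for $z\in\mathbb R^m$ define

$$D(W,z)={\rm diag}\big(\dot g(WX)z\big),\qquad \hat A(W,z)=A(W,z)-D(W,z)W.$$

For a small constant $c_0$, let $\mathcal T$ be the set of triples $(z,\Delta,T)$ with

$$\|z\|\le1,\quad\|z\|_\infty\le c_0/\tau,\quad\|\Delta\|\le\sqrt k/\ell^5,\quad\|T\|_{\rm op}\le1,\quad\|\Delta T^\top\|_{\rm op}\le1.$$

*Step 1: one triple.* Let $F(x)=g(Wx)-g(W^0x)$. Then

$$\nabla F(x)={\rm diag}(\dot g(Wx))\,\Delta+{\rm diag}\big(\dot g(Wx)-\dot g(W^0x)\big)W^0.$$

In the notation of Lemma 3, we get

$$\|N(x)\|_{\rm op}\le C,\qquad \|T^\top F(x)\|^2+\|N(x)\|^2\le C(\|\Delta x\|^2+\|\Delta\|^2),$$

$$\sum_jz_j\big[\langle F(x_j),Tx_j\rangle-{\rm tr}\,N(x_j)\big]=\langle\hat A(W,z)-\hat A(W^0,z),T\rangle.$$

Apply Lemma 3 to each $x_j$ with $\theta=\tau z_j$, which is allowed when $c_0$ is small. Independence and Markov's inequality show that, except with probability $e^{-E}$,

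$$\langle\hat A(W,z)-\hat A(W^0,z),T\rangle\le\frac E\tau+C\tau\|\Delta\|^2\big(1+\|X{\rm diag}(z)\|_{\rm op}^2\big).$$

The same argument with $F(x)=g(W^0x)$ gives $\langle\hat A(W^0,z),T\rangle\le E/\tau+C\tau k$.

*Step 2: all triples.* Under Lemma 1, $\|\hat A(W,z)\|\le C\sqrt{km}\|z\|$ for all $z$. For $z,W,W'$ in the ranges allowed by $\mathcal T$, we also have

$$\|A(W,z)-A(W',z)\|\le C\ell^{3/2}\sqrt m\,\|W-W'\|,$$

$$\|D(W,z)\|_{\rm op}\le C\sqrt m,\qquad\|D(W,z)-D(W',z)\|\le C\sqrt m\,\|W-W'\|.$$

Since $\|T\|,\|W\|\le C\sqrt k$, both inner products in Step 1 are $Ck\sqrt m$-Lipschitz on $\mathcal T$. By (F3), $\mathcal T$ contains a $(d/m)$-net of size at most $(C\sqrt k\,m/d)^{m+2kd}\le e^{Ckd\ell}$. The approximation error is $Ckd/\sqrt m\le k\sqrt d/\ell$.

Take $E=C'kd\ell$ with $C'$ large, and use Lemma 1(b). It is then likely that, on all of $\mathcal T$,

$$\langle\hat A(W,z)-\hat A(W^0,z),T\rangle\le Ck\sqrt d/\ell,\qquad\langle\hat A(W^0,z),T\rangle\le Ck\sqrt d\,\ell^2.\tag{A.3}$$

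Let $P$ project away the top $n$ right singular vectors of $\Delta$. Then $\|\Delta P\|_{\rm op}\le1$, so $T=T'P$ is admissible whenever $\|T'\|_{\rm op}\le1$. By duality, the first bound in (A.3) controls the nuclear norm of $(\hat A(W,z)-\hat A(W^0,z))P$. The second, used with $\Delta=0$, controls the nuclear norm of $\hat A(W^0,z)$. As $I-P$ has rank $n$,

$$\alpha_2\big(\hat A(W,z)-\hat A(W^0,z)\big)\le C\sqrt d/\ell,\qquad\alpha_1\big(\hat A(W^0,z)\big)\le C\sqrt d\,\ell^2.\tag{A.4}$$

*Step 3: the larger entries.* Write $u=z+z'$, where $z'$ keeps the entries of modulus greater than $c_0/\tau$. Its support $S$ has size at most $Cd\ell^4$, so $\|X_S\|_{\rm op}\le C\sqrt d\,\ell^{5/2}$. Lemma 1 gives

$$\|A(W,z')-A(W^0,z')\|\le C\|\Delta\|\,\|X{\rm diag}(z')\|_{\rm op}\|X_S\|_{\rm op}\le C\sqrt{kd}/\ell,$$

and $\|A(W^0,z')\|\le C\sqrt{kd}\,\ell^{5/2}$. Convert these to bounds on $\alpha_1$ and add (A.4). The lemma follows with $D=D(W,z)$ and $D^0=D(W^0,z)$. □

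**Lemma 5.** *Suppose that the conclusions of Lemmas 1, 2 and 4 hold. Let $|H|\le q$, let $u_H$ be supported on $H$, and let $u$ be flat and vanish on $H$. If $\|W-W^0\|\le\sqrt k/\ell^5$, then*

$$\alpha_{10}(A(W,u_H+u))\ge c\sqrt d\,\|u\|.$$

*Proof.* Normalize $\|u\|=1$ and write $A=A(W,u)$, $Q=Q_H$ and $Q'=Q'_H$. Since $A(W,u_H)Q=0$, it suffices to bound $\alpha:=\alpha_{10}(AQ)$ from below. We may assume $\alpha\le\sqrt d$.

We first bound $D$. From $DWQ=AQ-(B-B^0)Q-B^0Q$,

$$\alpha_{15}(DWQ)\le C\sqrt d\,\ell^{5/2}.$$

Also $WQ-W^0=\Delta Q-W^0(I-Q)$, so Lemma 1(c) gives $\alpha_2(WQ-W^0)\le C/\ell$. Hence $WQ=W'+R$, where ${\rm rank}\,R\le2n$ and $\sigma_k(W')\ge1/2$. Multiplying $DW'=DWQ-DR$ by a right inverse of $W'$ of norm at most two gives

$$\alpha_{17}(D)\le C\sqrt d\,\ell^{5/2}.$$

Since $\alpha_1(\Delta)\le10/\ell^5$, we obtain $\alpha_{18}(D\Delta)\le C\sqrt d/\ell$.

Finally, $W^0Q'=0$ and $Q'=QQ'$ imply

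$$A(W^0,u)Q'=B^0Q'=AQQ'-D\Delta Q'-(B-B^0)Q'.$$

Together with Lemma 2, this yields

$$c\sqrt d\le\alpha_{31}(A(W^0,u)Q')\le\alpha+C\sqrt d/\ell.$$

For large $\ell$, it follows that $\alpha\ge c\sqrt d/2$. □

### B.4 THE WHOLE NETWORK

Form $\lfloor d_1/k\rfloor\ge d_1/(2k)$ disjoint blocks of $k$ neurons. By (F2), each initial block has singular values in $[0.9,1.1]$ with probability at least $1-2e^{-cd}$. By Markov's inequality, with probability $1-Ce^{-cd}$, Lemma 5 applies to at least nine tenths of the blocks. For a small absolute constant $c_v$, with probability $1-e^{-cd_1}$, at most $d_1/1000$ neurons have $|v_a^0|<2c_v$. We work on these events.

Let $\|\Theta-\Theta^0\|\le c\sqrt{d_1}/\ell^5$ with $c$ small. At most one tenth of the blocks move by more than $\sqrt k/\ell^5$. At most $d_1/500$ neurons have $|v_a|<c_v$, so at most one tenth of the blocks contain more than $5n$ such neurons. At least half of the blocks avoid all three exceptions, and we call them good.

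Take a unit vector $u$. Remove its largest entries one at a time, stopping when the remainder is flat or when $q$ entries have been removed. Write $u=u_H+\tilde u$, where $H$ is the removed set. Each removal multiplies the squared norm by at most $1-1/s$. Hence $\tilde u$ is flat, or else $\|\tilde u\|\le e^{-q/(2s)}\le d/m$. Let $c_1$ be a small constant.

*Case 1: $\|\tilde u\|\le c_1\sqrt{d/m}$.* By Lemma 1(a), every neuron satisfies

$$\Big\|\sum_ju_jg(\langle w_a,x_j\rangle)x_j\Big\|\ge\frac{\sqrt d}2(\inf g)\|u_H\|-3\sqrt m\,(\sup g)\|\tilde u\|\ge c\sqrt d.$$

As $\|v\|^2\ge cd_1$, we get $\|\nabla\Phi^*(\Theta)u\|\ge c\sqrt d$. This implies (2), since $\|u\|_1+\sqrt d\le2\sqrt m$.

*Case 2: $\|\tilde u\|>c_1\sqrt{d/m}$.* Then $\|\tilde u\|>d/m$, so $\tilde u$ is flat. In a good block, delete the rows of $A(W,u)$ with $|v_a|<c_v$. By Lemma 5, at least $5n$ singular values of size at least $c\sqrt d\|\tilde u\|$ remain. Summing their squares over the good blocks gives

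$$\|\nabla\Phi^*(\Theta)u\|\ge c\sqrt d\,\|\tilde u\|.$$

This implies (2), since $\|u\|_1+\sqrt d\le2\sqrt d+\sqrt m\|\tilde u\|\le C\sqrt m\|\tilde u\|$. □

## C PROOF OF PROPOSITION 1

We have $\mathbb E\|\nabla\Phi_1(\Theta^0)\|^2\le Cd$ and $\mathbb E\|\Theta^0\|^2=2d_1$, and the Jacobian vanishes at $\Theta=0$. Markov's inequality gives the first and third bounds.

For the second, let $W$ be $W^0$ with every row projected orthogonally to $x_1$, and let $\Theta=(W,v^0)$. Then $\mathbb E\|\Theta-\Theta^0\|^2=d_1/d$. With $Z\sim\mathcal N(0,1)$, put $\bar g=\mathbb Eg(Z)>0$ and $\bar g_a=\mathbb E_Zg(\|w_a\|Z)$. Define

$$u_1=\bar g,\qquad u_j=-\frac{g(0)\langle x_j,x_1\rangle}{m-1}\quad(j\ge2).$$

Condition on $x_1$ and $\Theta^0$. For $j\ge2$, the variable $\langle x_j,x_1\rangle$ is independent of the component of $x_j$ orthogonal to $x_1$. Consequently, the vector $\sum_ju_jg(\langle w_a,x_j\rangle)x_j$ has mean $g(0)(\bar g-\bar g_a)x_1$ and total variance at most $Cd\|x_1\|^2/m$. Likewise, since $\phi(0)=0$, the scalar $\sum_ju_j\phi(\langle w_a,x_j\rangle)$ has mean zero and variance at most $C\|w_a\|^2\|x_1\|^2/m$.

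Given $x_1$, we have $\mathbb E(\bar g-\bar g_a)^2\le C\,\mathbb E(\|w_a\|-1)^2\le C/d$. Therefore

$$\mathbb E\|\nabla\Phi^*(\Theta)u\|^2\le C(1+d^2/m).$$

As $\|u\|\ge\bar g$, Markov's inequality completes the proof. □

## D PROOF OF PROPOSITION 2

Put $\bar x_j=x_j/\sqrt d$ and $z_a=\sqrt d\,w_a$, so that the $z_a^0$ are standard Gaussian. Assumption 3 allows us to take $d$ large. With probability at least $0.999$, all $|\|\bar x_j\|-1|$ and all $|\langle\bar x_i,\bar x_j\rangle|$ with $i\ne j$ are at most $d^{-1/3}$. Fix such data.

A nonlinear function with bounded derivative is not a polynomial. Its Hermite expansion therefore provides an integer $p>3t$ with $\mathbb E\phi^{(p)}(Z)\ne0$. By Gershgorin's theorem, the Gram matrix of the tensors $\bar x_j^{\otimes p}$ has eigenvalues in $[1/2,2]$.

*Step 1: one neuron.* Fix a unit vector $u$, let $\psi_u(z)=\sum_ju_j\phi(\langle z,\bar x_j\rangle)$, and let $z$ be standard Gaussian. The Gram bound gives

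$$\sup_z\|\nabla^p\psi_u(z)\|\le C,\qquad\|\mathbb E\nabla^p\psi_u\|\ge c.$$

Let $e_r$ be the squared $L^2$ norm of the Hermite component of $\psi_u$ of degree $r$. Then

$$\mathbb E\|\nabla^i\psi_u\|^2=\sum_{r\ge i}\frac{r!}{(r-i)!}\,e_r,\qquad\|\mathbb E\nabla^p\psi_u\|^2=p!\,e_p.$$

Put $S^2=\mathbb E\|\nabla\psi_u\|^2$. These identities show that $S\ge c$. Splitting the sum at $r=p$ also gives $\mathbb E\|\nabla^i\psi_u\|^2\le CS^2$ for $1\le i\le p$.

The Gaussian Poincaré inequality in $L^4$ states that $\|F-\mathbb EF\|_{L^4}\le C\|\nabla F\|_{L^4}$, with an absolute constant (Pisier, 1986). Apply it to $F=\|\nabla^i\psi_u\|$ for $i=p-1,\dots,1$. This gives $\|\nabla\psi_u\|_{L^4}\le CS$. By the Paley–Zygmund inequality, $\|\nabla\psi_u(z)\|\ge S/2$ with probability at least $c$.

For $\delta\le1$, Taylor's formula gives

$$\mathbb E\sup_{\|z'-z\|\le\delta}\|\nabla\psi_u(z')-\nabla\psi_u(z)\|\le\delta\Big(C+\sum_{i=2}^{p-1}\mathbb E\|\nabla^i\psi_u\|\Big)\le C\delta S.$$

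Fix a small constant $\delta$. With probability at least $c$, a neuron then has $|v_a^0|\ge1$ and $\|\nabla\psi_u\|\ge S/4$ throughout ${\rm ball}(z_a^0,\delta)$.

*Step 2: one vector $u$.* Except with probability $e^{-cd_1}$, at least $cd_1$ neurons have this property. If $\|\Theta-\Theta^0\|\le c'\sqrt{d_1/d}$ with $c'$ small, at least half of them satisfy $\|z_a-z_a^0\|\le\delta$ and $|v_a|\ge1/2$. Define the linear map

$$J_\Theta u=d_1^{-1/2}\big(\min\{|v_a|,1\}\nabla\psi_u(z_a)\big)_a.$$

We have shown that $\|J_\Theta u\|\ge c_2\|u\|$ throughout the ball, for a constant $c_2$. Moreover, $\|J_\Theta\|^2\le Cm$ and $\|\nabla\Phi^*(\Theta)u\|\ge\sqrt d\,\|J_\Theta u\|$.

*Step 3: all vectors.* We use random rounding (Livshyts, 2021). For a small constant $\theta$, the lattice $(\theta/\sqrt m)\mathbb Z^m$ has at most $(C/\theta)^m$ points of norm at most two. Since $d_1\ge Cm$, Step 2 holds for all of them with probability at least $0.999$.

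Given a unit $u$, round its coordinates independently to adjacent lattice values, obtaining $\tilde u$ with $\mathbb E\tilde u=u$. Then

$$c_2^2\le\mathbb E\|J_\Theta\tilde u\|^2\le\|J_\Theta u\|^2+\frac{\theta^2}m\|J_\Theta\|^2\le\|J_\Theta u\|^2+C\theta^2.$$

Choosing $\theta$ with $C\theta^2\le c_2^2/2$ proves the proposition. □

## E PROOF OF THEOREM 3

With probability at least $0.99$, $\|\Theta^0\|\le C\sqrt{d_1}$ and all $\|x_j\|\le2\sqrt d$. For such an $x_j$, integrating first over $v^0$ and using $|\phi(z)|\le C|z|$ gives

$$\mathbb E\big[\cosh\Phi_j(\Theta^0)\mid x_j\big]=\mathbb E\Big[\exp\Big(\frac{\|\phi(W^0x_j)\|^2}{2d_1}\Big)\Bigm| x_j\Big]\le C.$$

Both losses satisfy $f(\Phi_j-y_j)\le e\cosh\Phi_j$ when $|y_j|\le1$. Outside a further event of probability $0.01$, therefore, $h(\Theta^0)\le C$ for all labels simultaneously.

Both losses satisfy $1\le f''\le m$, and hence $2f\le(f')^2\le2mf$. On a ball of radius at most $\sqrt{d_1}$, each $\Phi_j$ and its first two derivatives are polynomially bounded. This gives parts (i) and (ii) of Assumption 1 with polynomial $L$ and $K$. Writing $u_j=f'(\Phi_j-y_j)$, we have

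$$\nabla h=\frac1m\nabla\Phi^*u,\qquad\|u\|^2\ge2mh.$$

*Quadratic loss.* By Remark 1, we need $\rho\mu(\rho)\ge C\sqrt m$. If $d_1\ge Cm$, this follows from Proposition 2, which gives $\rho\mu(\rho)\ge c\sqrt{d_1}$. If the second term of the minimum is the smaller one, then $m\le d^2/\ell^{10}$ and Theorem 2 applies. It gives $\rho\mu(\rho)\ge cd\sqrt{d_1/m}/\ell^5$, which suffices when $d_1\ge C\ell^{10}m^2/d^2$.

*Truncated cosh loss.* Where $\cosh r\le m$, we have $|f'(r)|=|\sinh r|\ge f(r)$. Elsewhere $|f'(r)|\ge m/2$. Thus $\|u\|_1\ge m\min\{h,1/2\}$. By (2), part (iii) of Assumption 1 holds on the ball of radius $\rho=c\sqrt{d_1}/\ell^5$ with

$$\omega(z)=c\sqrt{d/m}\,\Big(\min\{z,1/2\}+\sqrt{zd/m}\Big).$$

Splitting the integral at $z=d/m$ and $z=1/2$ gives

$$\int_0^{h(\Theta^0)}\frac{dz}{\omega(z)}\le C\ell\sqrt{m/d}.$$

This is at most $\rho/10$ when $dd_1\ge C\ell^{12}m$. In both cases $1/\gamma$ is polynomially bounded, and Theorem 1 applies. □
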